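# Deep ReLU Networks Forget Every Feature That Can Fade

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether the hidden layers of ReLU networks discard information about their input has been disputed since the information bottleneck (IB) theory predicted a compression phase. Schneider and Prabhushankar (2024) observed that the loss of reconstructing the input from a layer stays flat, falls, and rises again. Their analysis covers the softmax outputs of one linear layer. We prove forgetting in all layers of deep ReLU networks. Say that a part of the input *can fade* if it occurs in all strengths down to zero. Once gradient flow on the cross-entropy loss has separated the classes, every layer forgets every such part, at any fixed decoding precision. This holds for any depth, width, initialization and labeling, however large and predictive the fading part is. It needs no weight decay, noise or saturating activation. For wide, randomly initialized networks we prove that separation does occur. For linearly separable classes in high dimension we obtain all three phases in every layer. As a consequence, an early checkpoint can solve a downstream task almost perfectly while the initial and the fully trained network are nearly useless for it.

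## 1 Introduction

Deep classifiers are routinely reused for tasks they were not trained on. Their value then depends on what their hidden layers still know about the input. Theory says little about which parts of the input survive training.

Shwartz-Ziv and Tishby (2017) proposed that layers first fit the labels and then compress the input. Saxe et al. (2019) objected that the observed compression comes from saturating activations and disappears with ReLU. Schneider and Prabhushankar (2024) replaced mutual information by the loss of a decoder that reconstructs the input. In the upper layers of VGG and ResNet classifiers, which use ReLU, they found a plateau, a decrease and an increase. They also found that transfer, for example to predicting the dominant color of an image, peaks long before the classifier has converged.

Their proof treats one linear layer and data with two feature strengths. The increase arises there because the softmax saturates. The logits remain proportional to the strength and lose nothing. This leaves open why a layer that cannot saturate should forget, and what it forgets.

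In this work, we answer both questions for features whose strength varies continuously.

First, we show that every layer forgets every part of the input that can fade (Theorem 5). The result covers convolutions, pooling, biases and skip connections. Its only condition on the trajectory is that the loss is small at one time. It can fail if strengths are bounded away from zero (Proposition 7).

Second, we remove the condition on the trajectory for wide, fully connected networks with Gaussian initialization and any classes with disjoint supports (Theorem 6).

Third, for linearly separable classes, we prove that the same layers learn the feature before they forget it (Theorem 8).

As a practical implication, the benefit of stopping pre-training early can be almost the whole variance of the downstream target (Corollary 9).

We begin with the model and the results. We then turn to transfer learning, discuss limitations and related work, and conclude. All proofs are in the appendix.

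## 2 Theoretical analysis

### 2.1 Definitions and Assumptions

**Data:** Samples $(x,y)\in\mathbb R^d\times\{1,\dots,l\}$ follow a distribution with compact support, in which each of the $l\ge2$ classes occurs. We fix an orthogonal decomposition $\mathbb R^d=S\oplus A$ and write $x=s+a$. We call $s$ the *core* and $a$ the *appearance*.

**Assumption 1 (Fading).** There is $\kappa>0$ such that for all $\tau\in(0,1]$ and all measurable $g\ge0$,
$$\mathbb E\,g(s+\tau a,y)\le\tau^{-\kappa}\,\mathbb E\,g(s+a,y).$$

In words, a slightly weakened version of a sample is not much rarer than the sample itself. The appearance may depend on the core and on the label.

**Assumption 2 (Regular support).** There are $c_0,\nu>0$ such that $P(\|x-x'\|\le r,\ y=y')\ge c_0r^\nu$ for every $(x',y')$ in the support and every $r\in(0,1]$.

Two examples satisfy both assumptions.

* *Any dataset with continuous strengths.* Draw $(s_i+a_i,y_i)$ from a finite dataset and set $x=s_i+va_i$, with $v$ uniform on $[0,1]$. Then $\kappa=\nu=1$. Random desaturation of images has this form, where $S$ consists of the gray images.
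* *Labels that depend on a subspace.* Let class $y$ have a density with Lipschitz logarithm on $S_y\times A_0$. Here $S_y\subset S$ is a finite union of convex bodies, and $A_0\subset A$ is a convex body containing $0$. A change of variables gives Assumption 1, and $\nu=d$.

**Network:** The network has depth $D\ge2$ and layers
$$h_1=\sigma_1(W_1x+b_1),\qquad h_k=\sigma_k\Big(W_kh_{k-1}+b_k+\sum_{1\le j<k}N_{kj}h_j\Big).$$
Each $\sigma_k$ is continuous, piecewise linear and positively homogeneous. Examples are ReLU, leaky ReLU and their compositions with max or average pooling. The map $\sigma_D$ is the identity, and $f=h_D\in\mathbb R^l$ holds the logits. The skip connections $N_{kj}$ are fixed. Weights and biases depend linearly on the parameter vector $\theta$, so weight sharing is allowed.

We require $W_1x=Us+Va$, where $U$ and $V$ are separate blocks of $\theta$ that are used nowhere else. A dense first layer always has this form after an orthogonal change of basis. So does a convolutional one when $S$ consists of the gray images. Norms of parameters are Euclidean. A network is *plain* if it has no skip connections and no biases beyond $b_1$.

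**Cross-entropy Loss and Optimization:** Let $\ell=\log\sum_je^{f_j(x)-f_y(x)}$ and $L(\theta)=\mathbb E\,\ell$. All layers are trained by gradient flow. A *trajectory* is a locally absolutely continuous curve $\theta^{(t)}$, $t\ge0$, with $\dot\theta\in-\partial L(\theta)$ for almost every $t$. Here $\partial$ is the Clarke subdifferential. We omit the superscript $(t)$ where the time is clear.

Locally Lipschitz definable functions, such as the loss of one sample, obey the chain rule along absolutely continuous curves (Davis et al. 2020). This passes to expectations when the local Lipschitz constants are integrable (Bolte, Le, and Pauwels 2023, Theorem 3.10). Hence, for almost every $t$,
$$\dot L=-\|\dot\theta\|^2.\tag{1}$$

**Reconstruction:** A wide layer is often injective, and a decoder of unlimited precision then recovers everything. Any measure of forgetting must limit precision. We do this in a way that does not depend on the scale of the layer.

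**Definition 3 (Reconstruction loss).** A *target* is a bounded random vector $z$, jointly distributed with $(x,y)$. For a precision $\Lambda>0$,
$$R_k^{(t)}(z)=\inf\Big\{\mathbb E\|z-g(h_k^{(t)}(x))\|^2:\ \mathrm{Lip}(g)\cdot\mathrm{Lip}(h_k^{(t)})\le\Lambda\Big\},$$
where $\mathrm{Lip}(h_k)$ is taken on $\mathbb R^d$.

For $z=x$ this is the loss of reconstructing the input. For a downstream label $z$ it is the loss of the best head of that precision on the frozen layer. We write $\mathrm{Var}(z)=\mathbb E\|z-\mathbb Ez\|^2$ and $\mathrm{mmse}(z|s)=\mathbb E\|z-\mathbb E[z|s]\|^2$.

We also use a measure that involves no decoder.

**Definition 4 (Sensitivity to appearance).** With all samples ranging over the support,
$$\delta_k=\frac{\max\|h_k(s+a)-h_k(s)\|}{\min_{y\ne y'}\|h_k(x)-h_k(x')\|}.$$
It compares the largest effect of deleting the appearance with the smallest distance between two classes.

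### 2.2 Analysis

The mechanism rests on two inequalities. Shrinking $V$ has the same effect as fading the data. By Assumption 1, it can therefore raise the loss only by a bounded factor. This gives
$$\tfrac12\tfrac{d}{dt}\|V\|^2\le\kappa L\qquad\text{at all times.}$$
Enlarging all weights multiplies all margins, and after separation the margins are at least about $\log(1/L)$. This gives
$$\tfrac12\tfrac{d}{dt}\|\theta\|^2\ge(D-o(1))\,L\log(1/L).$$
The share of the growth that goes to the appearance thus tends to zero. We never need to know which solution training selects.

Let $\omega(r)=\log r$ for plain networks and $\omega(r)=r^{D-1}$ otherwise. A trajectory *separates* the data if, at some time,
$$\log(1/L(\theta))>C_*\,\omega(2+\|\theta\|).\tag{2}$$
The constant $C_*$ is fixed in Appendix A.2 and depends only on the data and the architecture. Condition (2) is the counterpart for continuous data of the standard conditions of Lyu and Li (2020) and Cai et al. (2025). For a plain network, any $\theta$ with positive margins on the support satisfies (2) after multiplication by a large number.

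**Theorem 5 (Forgetting).** Let Assumptions 1 and 2 hold. Set $w(t)=(\log t)^{-1/D}$ for $D\ge3$, and $w(t)=\sqrt{\log\log t/\log t}$ for $D=2$. Along every trajectory that separates the data, as $t\to\infty$,
$$L=O(1/t),\qquad\frac{\|V\|}{\|U\|}=O(w(t)),\qquad\delta_k=O(w(t))\quad\text{for }k=1,\dots,D.$$
Consequently, for every layer $k$, target $z$ and precision $\Lambda$,
$$\sqrt{R_k^{(t)}(z)}\ \ge\ \sqrt{\mathrm{mmse}(z|s)}-O(\Lambda\,w(t)).$$
The implied constants may depend on the trajectory.

In the limit, no layer is more useful than the core alone. The theorem applies simultaneously to all subspaces $A$ that satisfy the hypotheses. In the first example, a network trained with random desaturation becomes color-blind from its first layer on.

The theorem also gives compression in the sense of IB. Divide $h_k$ by the denominator of $\delta_k$, add Gaussian noise of variance $\eta^2$ per coordinate, and call the result $T_k$. Comparing with the Gaussian centered at the image of $s$ gives $I(x;T_k\,|\,s)\le\delta_k^2/(2\eta^2)\to0$.

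**Random initialization:** The *standard network* of width $m$ is the plain, fully connected network with $m$ units per hidden layer and $\sigma_k=\sqrt{2/m}\,\mathrm{ReLU}$ for $k<D$. Its initial parameters are independent centered Gaussians. The entries of $b_1,W_2,\dots,W_D$ have variance 1.

**Theorem 6 (Separation occurs).** Let Assumptions 1 and 2 hold, and let the classes have disjoint supports. Fix $D$, and let the entries of $W_1^{(0)}$ have variance 1. With probability tending to 1 as $m\to\infty$, every trajectory of the standard network separates the data, and so satisfies Theorem 5.

The width is fixed before time tends to infinity. The conclusion therefore describes the network after it has left the kernel regime.

Strengths have to reach zero, as the next result shows.

**Proposition 7 (Sharpness).** Let $x=s+v\,\Gamma s$, where $\Gamma:S\to A$ is a linear isometry, $(s,y)$ is drawn from a finite dataset, and $v$ is independent and uniform on $[v_0,1]$ with $0\le v_0<1$. Consider a plain network with a dense first layer and without $b_1$. Along any trajectory that separates the data, $\|V\|/\|U\|\to0$ if and only if $v_0=0$.

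**The three phases:** It remains to show that layers acquire the appearance before they lose it. For this we embed a fixed distribution isometrically in $\mathbb R^d$ with $d\gg m$, and count the unused directions as core. We give the entries of $W_1^{(0)}$ variance $1/d$, as Schneider and Prabhushankar do. Let $\mu$ be the matrix with rows $\mathbb E[x\,\mathbf 1_{y=j}]$. Thus $\mu x$ lists the weighted correlations of $x$ with the class means.

**Theorem 8 (Three phases in every layer).** Let Assumptions 1 and 2 hold, let $\mathbb Ex=0$, and suppose that some affine classifier has positive margins on the support. Fix $D$, $\varepsilon>0$ and finitely many targets. For every sufficiently large $\Lambda$ there are times $0<t_1<t_2<t_3$, independent of $m$ and $d$, with the following property. If $m$ and $d/m$ are large enough, then with probability at least $1-\varepsilon$, every trajectory of the standard network satisfies, for every layer $k$ and each of the targets $z$:

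1. $R_k^{(t)}(z)\ge\mathrm{Var}(z)-\varepsilon$ for all $t\le t_1$.
2. $R_k^{(t_2)}(z)\le\mathrm{mmse}(z|\mu x)+\varepsilon$, while $L^{(t_2)}\ge L^{(0)}-\varepsilon$.
3. $R_k^{(t_3)}(z)\ge\mathrm{mmse}(z|s)-\varepsilon$, while $L^{(t_3)}\le\varepsilon$. Moreover, $\liminf_{t\to\infty}R_k^{(t)}(z)\ge\mathrm{mmse}(z|s)$.

A constant decoder achieves $\mathrm{Var}(z)$, so the first statement is a plateau. For small $\varepsilon$, a decrease and an increase follow whenever $\mathrm{mmse}(z|\mu x)<\mathrm{mmse}(z|s)$. Early training follows the class means, to which strong features contribute most. Late training keeps only features that do not fade.

## 3 Early Stopping for Transfer Learning

By Theorem 8, an early checkpoint transfers better whenever the downstream target is easier to predict from $\mu x$ than from the core. The gap can be nearly as large as possible.

Let $y=\pm1$ be uniform and let $0<\alpha\le1/2$. Set $x=(\alpha y,a)$, where $a$ is uniform on $[-1+\alpha y,\,1+\alpha y]$ given $y$. The core is faint but reliable. The appearance resembles color: it carries most of the variance and is weakly correlated with the class. The downstream task is to predict $\mathrm{sign}(a)$.

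**Corollary 9.** For these data, in the setting of Theorem 8, the loss $R_k^{(t)}(z)$ of every layer satisfies:

| Target $z$ | $t\le t_1$ | $t=t_2$ | $t=t_3$ and $t\to\infty$ |
|---|---|---|---|
| input $x$ | $\ge\frac13-\varepsilon$ | $\le2\alpha^2+\varepsilon$ | $\ge\frac13-\varepsilon$ |
| $\mathrm{sign}(a)$ | $\ge1-\varepsilon$ | $\le2\alpha+\varepsilon$ | $\ge1-\alpha^2-\varepsilon$ |

Reconstruction and transfer are both nearly perfect at the same checkpoint, where the pre-training loss has barely moved. Once the pre-training task is solved, both are back near the level of a constant predictor. This is the pattern of the color experiment of Schneider and Prabhushankar (2024), in an extreme form.

## 4 Discussion

Gradient flow on homogeneous networks approaches KKT points of margin maximization (Lyu and Li 2020). These conditions do not imply Theorem 5. Take $s=y=\pm1$ and $a$ uniform on $[-1,1]$. Consider four ReLU units with weight vectors $(\pm1,\pm1)$ and one output, whose weights are $\sqrt2$ times the first coordinates of these vectors. All samples have the same margin. Equal multipliers on the four corners satisfy the KKT conditions, if the derivative of ReLU at its kink is taken to be 0. Yet $\|V\|=\|U\|$. Our argument excludes such limits by controlling the whole trajectory.

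The results have limits.

* Forgetting is relative. We show that $V$ becomes negligible next to $U$, and not that it vanishes.
* The rate is logarithmic, and the constants in Theorem 5 can grow with the width.
* We treat gradient flow on the expected loss with bounded data. Discrete steps, a fixed finite sample of strengths, normalization layers and softmax attention are not covered.
* The finite times in Theorem 8 lie in a regime where the network is nearly linear. We do not claim monotonicity between them. Theorem 5 uses no linearization.

## 5 Related Work

Evidence on compression in hidden layers is mixed. Lorenzen, Igel, and Nielsen (2021) found it consistently only in the output layer. Saxe et al. (2019) observed compression of task-irrelevant inputs in linear networks. Goldfeld et al. (2019) showed that mutual information needs noise to be meaningful here, and related compression to clustering. Sakamoto and Sato (2025) relate it to neural collapse. Our Lipschitz constraint on decoders follows stable approximation (Cohen et al. 2022).

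Alignment of the first layer is known for deep linear networks (Ji and Telgarsky 2019). For two-layer networks it is known on symmetric, linearly separable data (Lyu et al. 2021) and on orthogonally separable data (Min, Zhu, and Vidal 2025). Chizat and Bach (2020) characterize the limit of infinitely wide two-layer networks. For finite ReLU networks, the limit need not maximize the margin even locally (Vardi, Shamir, and Srebro 2022).

The closest works concern input directions that are irrelevant to the label. Paccolat et al. (2021) describe their relative compression in one hidden layer with small initialization. Mousavi-Hosseini et al. (2023) prove that two-layer networks remove them under weight decay and Gaussian inputs. Beneventano, Pinto, and Poggio (2024) attribute their removal to the noise of SGD. Theorem 5 holds at every depth without these mechanisms, and it includes directions that predict the label.

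LaBonte and Muthukumar (2026) prove that a two-layer network learns a spurious feature first. Better pre-training can harm transfer (Kornblith et al. 2021), which Springer et al. (2025) explain for fine-tuned linear networks. Xiao et al. (2021) show experimentally that color augmentation harms tasks that need color.

Several of our tools have precedents. Conditionally on $(s,y)$, Assumption 1 is the generalized unimodality of Olshen and Savage (1970). Lemma 11 is a one-sided analogue of the conservation laws that come from rescaling weights (Du, Hu, and Lee 2018). Lemma 15 adapts the margin arguments of Lyu and Li (2020) and Cai et al. (2025) to continuous data. Appendix A.3 follows the perturbation method of Allen-Zhu, Li, and Song (2019) and the comparison argument of Ji and Telgarsky (2020).

## 6 Conclusions

Hidden ReLU layers forget under plain gradient flow. After the classes are separated, every feature that occurs in all strengths down to zero becomes negligible in every layer. Such a feature can nevertheless be among the first that the network learns. Together, these facts produce the three phases of the reconstruction loss and can make early stopping decisive for transfer.

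## Appendix

The letters $c$ and $C$ denote positive constants that may change between lines. Statements about time derivatives hold for almost every $t$. The *margins* of a sample are the numbers $f_y-f_j$ for $j\ne y$. Set
$$u=-\log\sum_{j\ne y}e^{f_j-f_y},\qquad M=\log(1/L).$$
Then $\ell=\log(1+e^{-u})\le e^{-u}$, and every margin is at least $u$. Let $u_{\min}$ be the minimum of $u$ on the support.

### A.1 Prerequisites

**Lemma 10.** Let $\xi$ be a continuous vector field and let $\beta,\Delta$ be continuous functions on an open set of parameters. While the trajectory is in this set, the following hold.

(a) If $\limsup_{\tau\downarrow0}\big(L(\theta+\tau\xi)-L(\theta)\big)/\tau\le\beta$ on the set, then $\langle\xi,\dot\theta\rangle\ge-\beta$.

(b) If, on the set and for small $\tau>0$, passing from $\theta$ to $\theta+\tau\xi$ raises every margin on the support by at least $\tau\Delta$, then $\langle\xi,\dot\theta\rangle\ge\Delta\,\mathbb E[1-e^{-\ell}]$.

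*Proof.* (a) Wherever $L$ is differentiable, $\langle\xi,\nabla L\rangle\le\beta$. By continuity this extends to limits of gradients, and then to their convex hull $\partial L$.

(b) The value $u$ also rises by at least $\tau\Delta$. The derivative of $\log(1+e^{-u})$ in $u$ is $-(1-e^{-\ell})$. Apply (a). ∎

**Lemma 11.** Under Assumption 1, $\|V^{(t)}\|^2\le\|V^{(0)}\|^2+2\kappa\int_0^tL$.

*Proof.* Replacing $V$ by $(1-\tau)V$ is the same as replacing $a$ by $(1-\tau)a$. The resulting loss is at most $(1-\tau)^{-\kappa}L$. Apply Lemma 10(a) with $\beta=\kappa L$ and the field that equals $-V$ in the block $V$ and zero elsewhere. This gives $\langle V,\dot V\rangle\le\kappa L$. ∎

**Lemma 12.** Let $r\ge2+\|\theta\|$, let $x=s+a$ and $x'$ lie in the support, and let $\lambda\in[1,2]$. Then:

(a) $\|h_k(x)\|\le Cr^k$ and $\mathrm{Lip}(h_k)\le Cr^k$.

(b) $\|h_k(x)-h_k(s)\|\le Cr^{k-1}\|V\|$.

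(c) $\|h_k(x)-h_k(x')\|\le Cr\|h_{k-1}(x)-h_{k-1}(x')\|+Cr^{k-1}$ for $k\ge2$.

(d) $\|h_k(x;\lambda\theta)-\lambda^kh_k(x;\theta)\|\le C(\lambda-1)r^{k-1}$. The left side vanishes for plain networks.

*Proof.* Each $\sigma_k$ is Lipschitz with $\sigma_k(0)=0$, and $\|W_k\|_{\rm op},\|b_k\|\le Cr$. Parts (a) and (b) follow by induction on $k$. Part (c) follows by bounding the skip terms with (a).

For (d), let $e_k$ be the difference on the left, so that $e_1=0$. For $k\ge2$, move $\lambda^k$ inside $\sigma_k$. The two arguments of $\sigma_k$ then differ by
$$\lambda W_ke_{k-1}+(\lambda-\lambda^k)b_k+\sum_{1\le j<k}N_{kj}\big(e_j+(\lambda^j-\lambda^k)h_j\big).$$
By induction and (a), each term has norm at most $C(\lambda-1)r^{k-1}$. For plain networks all terms are zero. ∎

**Lemma 13.** Let Assumption 2 hold. If $u$ is $K$-Lipschitz in $x$ with $K\ge1$, then $\ell\le(e/c_0)K^\nu L$ on the support. Hence there is $C_1$ such that, for $r\ge2+\|\theta\|$,
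$$M\ge C_1\log r\quad\Longrightarrow\quad u_{\min}\ge M-C_1\log r.$$

*Proof.* Within distance $1/K$ of a support point, and with the same label, $u$ changes by at most 1. Thus $\ell$ falls by at most a factor $e$. This neighborhood has probability at least $c_0K^{-\nu}$, which proves the first claim.

By Lemma 12(a) we may take $K=Cr^D$. Choose $C_1$ so that $(2e/c_0)K^\nu\le r^{C_1}$ for all $r\ge2$. Then $\ell\le\frac12r^{C_1}L\le\frac12$, and so $e^{-u}=e^\ell-1\le2\ell\le r^{C_1}L$. ∎

### A.2 Main Theorem with Proof

**Lemma 14.** Let Assumption 2 hold, and put $r=2+\|\theta\|$. There is $C_2$ such that, whenever $M>C_2\,\omega(r)$,
$$u_{\min}\ge M-C_2\,\omega(r),\qquad\langle\theta,\dot\theta\rangle\ge DL\,\big(M-C_2\,\omega(r)\big).$$

*Proof.* Let $q=M-C_1\log r$. Put $\chi=0$ for plain networks and $\chi=r^{D-1}$ otherwise. If $q\ge0$, all margins are at least $q$ by Lemma 13. By Lemma 12(d), passing to $(1+\tau)\theta$ then raises each margin by at least $\tau\Delta$, where $\Delta=Dq-C\chi$.

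Choose $C_2$ so that $C_1\log r+C\chi/D+1\le C_2\,\omega(r)$ for all $r\ge2$. On the open set where $M>C_2\,\omega(r)$, we have
$$u_{\min}\ge q\ge M-C_2\,\omega(r)>0,\qquad\Delta-D\ge D\big(M-C_2\,\omega(r)\big)>0.$$
Since $\ell\le e^{-q}$, we have $1-e^{-\ell}\ge\ell(1-e^{-q})$. Also $\Delta e^{-q}\le Dqe^{-q}\le D$. Lemma 10(b) now gives
$$\langle\theta,\dot\theta\rangle\ge\Delta(1-e^{-q})L\ge(\Delta-D)L.\qquad∎$$

We set $C_*=2DC_2$. For both choices of $\omega$,
$$C_*\,r\,\omega'(r)\le D(C_*-C_2)\,\omega(r)\qquad(r\ge2).\tag{3}$$
For $\omega=\log$, this follows from $2\le(2D-1)\log2$. For $\omega(r)=r^{D-1}$, it follows from $2(D-1)\le2D-1$.

**Lemma 15.** Let Assumption 2 hold, and let (2) hold at time $t_0$. Put
$$\varrho(t)=2+\|\theta^{(t_0)}\|+\int_{t_0}^t\|\dot\theta\|\ \ge\ 2+\|\theta^{(t)}\|.$$
There is $\gamma>0$ such that, for $t\ge t_0$,
$$u_{\min}\ge\gamma\varrho^D,\qquad\dot\varrho\ge\gamma L\varrho^{D-1}.$$
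Moreover, $L=O(1/t)$ and $\varrho=\Omega((\log t)^{1/D})$.

*Proof.* Let $G=M-C_*\,\omega(\varrho)$, which is positive at $t_0$. As long as $G>0$, Lemma 14 and the monotonicity of $\omega$ give
$$\dot\varrho=\|\dot\theta\|\ge DL\,\big(M-C_2\,\omega(\varrho)\big)/\varrho.\tag{4}$$
By (1),
$$\dot M=\dot\varrho^2/L\ge D\big(M-C_2\,\omega(\varrho)\big)\dot\varrho/\varrho.$$
Together with (3), this yields $\dot G\ge DG\,\dot\varrho/\varrho$. So $G/\varrho^D$ does not decrease. Let $\gamma$ be its value at $t_0$. Then $G$ never reaches zero, and $G\ge\gamma\varrho^D$ for all $t\ge t_0$. The two displayed claims follow from Lemma 14 and (4).

Next, $-\dot L=\dot\varrho^2\ge\gamma^2L^2$, so $L=O(1/t)$. Lemma 12(a) gives $u\le C\varrho^D$ on the support, and hence $M\le C\varrho^D$. Thus $\varrho^D=\Omega(\log t)$. ∎

**Proof of Theorem 5.** By Lemma 15,
$$\int_{t_0}^tL\le\frac1\gamma\int_2^{\varrho(t)}r^{1-D}\,dr.$$
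Lemma 11 therefore gives $\|V\|=O(1)$ for $D\ge3$, and $\|V\|=O(\sqrt{\log\varrho})$ for $D=2$. In both cases $\|V\|/\varrho=O(w(t))$.

Take support points $(x,y)$ and $(x',y')$ with $y\ne y'$. The difference $f_y-f_{y'}$ is at least $\gamma\varrho^D$ at $x$ and at most $-\gamma\varrho^D$ at $x'$. Put $d_k=\|h_k(x)-h_k(x')\|/\varrho^k$. Then $d_D\ge\gamma$, and Lemma 12(c) gives $d_k\le Cd_{k-1}+C/\varrho$. Since $\varrho\to\infty$, downward induction shows that $d_k\ge c$ for all $k$ and all large $t$, uniformly in the pair.

Combined with Lemma 12(b), this gives $\delta_k\le C\|V\|/\varrho=O(w(t))$. For $k=1$ it gives $\|U\|+\|V\|\ge c\varrho$, and hence $\|V\|/\|U\|=O(w(t))$.

Finally, the denominator of $\delta_k$ is at most $\mathrm{Lip}(h_k)$ times the diameter of the support. Every decoder in Definition 3 therefore satisfies
$$\|g(h_k(x))-g(h_k(s))\|\le C\Lambda\delta_k$$
on the support. The predictor $g(h_k(s))$ is a function of $s$, so its squared error is at least $\mathrm{mmse}(z|s)$. The triangle inequality in $L^2$ completes the proof. ∎

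**Proof of Proposition 7.** Assumption 2 holds for every $v_0$, so Lemma 15 applies. For $v_0=0$, Assumption 1 holds as well, and Theorem 5 gives the claim.

Let $v_0>0$ and suppose that $\|V\|/\|U\|\to0$. Then $\|V\|=o(\varrho)$. Replacing $V$ by $V+\tau U\Gamma^\top$ changes $\zeta=W_1x$ to
$$\zeta+\tau vUs=(1+\tau v)\zeta-\tau vVa.$$
The logits are positively homogeneous and $Cr^{D-1}$-Lipschitz in $\zeta$, where $r=2+\|\theta\|$. Where $u_{\min}>0$, each margin thus rises by at least $\tau(v_0u_{\min}-Cr^{D-1}\|V\|)$. Lemmas 10(b) and 15 give $\langle U\Gamma^\top,\dot V\rangle\ge c\varrho^DL$ for large $t$.

Since $\|\nabla_f\ell\|\le2\ell$, we also have $\|\dot U\|\le\dot\varrho\le C\varrho^{D-1}L$. Hence, for large $t$,
$$\tfrac{d}{dt}\langle U\Gamma^\top,V\rangle\ge c\varrho^DL-C\varrho^{D-1}L\|V\|\ge c'\,\tfrac{d}{dt}\varrho^2.$$
It follows that $\langle U\Gamma^\top,V\rangle=\Omega(\varrho^2)$. This contradicts $\|U\|\,\|V\|=o(\varrho^2)$. ∎

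### A.3 Random initialization

From here on the network is standard, and constants do not depend on $m$ or on the embedding dimension in Theorem 8. Since $\mathrm{Lip}(f)\le(2+\|\theta\|)^D$ for $m\ge2$, the constant $C_*$ can be chosen to depend only on $D$, $c_0$ and $\nu$. With probability tending to 1 we have $\|\theta^{(0)}\|\le m^2$, and we assume this below. An event has *overwhelming probability* if it fails with probability $O(m^{-n})$ for every $n$.

Let $\zeta_k$ be the argument of $\sigma_k$. Write $\Phi(\vartheta)$ for the logits as a function of $\vartheta=(\zeta_1,W_2,\dots,W_D)$.

**Lemma 16.** Let $\vartheta_0$ consist of the initial $W_2,\dots,W_D$ and an independent $\zeta_1\sim N(0,\varsigma^2I)$, where $1\le\varsigma\le C$. Let $J$ be the Jacobian of $\Phi$ at $\vartheta_0$, and let $J_1$ be its block for $\zeta_1$. With overwhelming probability:

(a) $\|W_k\|_{\rm op}\le3\sqrt m$ for $k\ge2$, $\ \|\Phi(\vartheta_0)\|\le\log m$, $\ \|J\|\le C$, and $J_1J_1^\top=I+o(1)$.

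(b) The map $\vartheta\mapsto\Phi(\vartheta)-J\vartheta$ is $m^{-1/7}$-Lipschitz on the ball of radius $\rho=\log^4m$ around $\vartheta_0$.

*Proof.* All estimates below hold with overwhelming probability. The bound on operator norms is the standard one for Gaussian matrices.

*Forward pass.* Given $h_{k-1}$, the entries of $\zeta_k$ are independent $N(0,\|h_{k-1}\|^2)$. By induction and Bernstein's inequality, each hidden layer satisfies:

* $\|h_k\|=\varsigma+o(1)$;
* the number of active units is $(\frac12+o(1))m$;
* at most $Cm^{2/3}$ entries of $\zeta_k$ lie in $[-m^{-1/3},m^{-1/3}]$.

Gaussian tails give $\|\Phi(\vartheta_0)\|\le\log m$.

*Backward pass.* Fix a unit vector $e\in\mathbb R^l$, and let $\psi_k$ be the gradient of $\langle e,\Phi\rangle$ in $\zeta_k$. Then $\psi_D=e$ and
$$\psi_k=\sqrt{2/m}\ \mathrm{diag}(\mathbf 1_{\zeta_k>0})\,W_{k+1}^\top\psi_{k+1}.$$
Condition on $\zeta_1$, on $\zeta_{k+1}$ and on all weight matrices except $W_{k+1}$. This fixes $h_k$ and $\psi_{k+1}$, while $W_{k+1}$ remains standard Gaussian on $h_k^\perp$. With $\hat h=h_k/\|h_k\|$ and an independent standard Gaussian vector $Z$, we can write
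$$W_{k+1}^\top\psi_{k+1}=\frac{\langle\zeta_{k+1},\psi_{k+1}\rangle}{\|h_k\|}\,\hat h+\|\psi_{k+1}\|\big(Z-\langle\hat h,Z\rangle\hat h\big).$$
By homogeneity, $\langle\zeta_{k+1},\psi_{k+1}\rangle=\langle e,\Phi\rangle$. If $\|\psi_{k+1}\|=1+o(1)$, the right side is therefore $\|\psi_{k+1}\|Z$ plus a vector of norm $O(\log m)$. Downward induction gives
$$\|W_{k+1}^\top\psi_{k+1}\|_\infty\le C\log m,\qquad\|\psi_k\|=1+o(1).$$
Polarization over finitely many $e$ gives $J_1J_1^\top=I+o(1)$. The gradient in $W_k$ is $\psi_kh_{k-1}^\top$, so $\|J\|\le C$.

*Perturbation.* Mark quantities at another point of the ball by a prime. Then $\|W_k'\|_{\rm op}\le4\sqrt m$. By induction, $\|\zeta_k'-\zeta_k\|\le C\rho$ and $\|h_k'-h_k\|\le C\rho/\sqrt m$ for $k<D$.

A unit changes its activity only if its entry of $\zeta_k$ was within $m^{-1/3}$ of zero or has moved by more than $m^{-1/3}$. So at most $C\rho^2m^{2/3}$ units per layer do so. Hence
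$$\|\psi_k'-\psi_k\|\le C\|\psi_{k+1}'-\psi_{k+1}\|+C\rho\,m^{-1/2}+C\rho\,m^{-1/6}\log m.$$
At almost every point of the ball no preactivation is zero. At such points the Jacobian differs from $J$ by $O(m^{-1/6}\log^5m)$. This proves (b). ∎

Let $\mathcal B$ be the open ball of radius $\log^3m$ around $\theta^{(0)}$. Given a parameter direction $\xi$ and a number $F$, call a sample $(x,y)$ *good* if there is a linear map $J_x$ such that:

* $\theta\mapsto f(x;\theta)-J_x\theta$ is $Cm^{-1/7}$-Lipschitz on $\mathcal B$;
* $(J_x\xi)_y-(J_x\xi)_j\ge1$ for all $j\ne y$;
* $\|f(x;\theta^{(0)})\|\le F$.

**Lemma 17.** Let $\|\xi\|\le C_0$, and suppose that all samples outside a set of probability $\pi_0$ are good. Let $0\le\lambda\le\log^2m$ and $\theta^*=\theta^{(0)}+\lambda\xi$. For large $m$, while the trajectory is in $\mathcal B$,
$$\tfrac12\tfrac{d}{dt}\|\theta-\theta^*\|^2\le\eta-L,\qquad\eta=l\,e^{2F+2-\lambda}+\pi_0\,m^{2D+1}.\tag{5}$$
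If $F\le\log m$ and $\pi_0\le m^{-(3C_*+2D+2)}$, the trajectory separates the data.

*Proof.* For a good sample, two uses of the Lipschitz bound give
$$f(x;\theta+\tau(\theta^*-\theta))=(1-\tau)f(x;\theta)+\tau\big[f(x;\theta^{(0)})+\lambda J_x\xi+e\big],\qquad\|e\|\le1.$$
The bracket has margins at least $\lambda-2F-2$. Since $\ell$ is convex in the logits, the new loss is at most $(1-\tau)\ell+\tau\,l\,e^{2F+2-\lambda}$.

For any other sample, we use $\|\theta\|\le2m^2$ on $\mathcal B$. Its loss is $O(m^{2D})$ and is $O(m^{2D-2})$-Lipschitz in $\theta$. So its new loss is at most $(1-\tau)\ell+\tau m^{2D+1}$. Lemma 10(a) with the field $\theta^*-\theta$ gives (5).

For the last claim take $\lambda=\log^2m$, so that $2\eta<m^{-3C_*}$. While $L>2\eta$, the squared distance to $\theta^*$ falls at rate at least $2\eta$. The trajectory thus stays within $2C_0\log^2m$ of $\theta^{(0)}$ and reaches $L\le2\eta$ in finite time. At that time $2+\|\theta\|\le m^3$, so (2) holds. ∎

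**Proof of Theorem 6.** Let $X$ be the support of $x$. Put $\tilde x=(x,1)$ and $\hat x=\tilde x/\|\tilde x\|$. For fixed $x,x'\in X$, apply Bernstein's inequality layer by layer. With overwhelming probability, at initialization,
$$\langle h_{D-1}(x),h_{D-1}(x')\rangle=\mathcal K(x,x')+o(1),\qquad\mathcal K(x,x')=\|\tilde x\|\|\tilde x'\|\,\varphi^{\circ(D-1)}(\langle\hat x,\hat x'\rangle).$$
Here $\varphi(c)=\big(\sqrt{1-c^2}+(\pi-\arccos c)\,c\big)/\pi$ is the arc-cosine function (Cho and Saul 2009). Its Taylor coefficients are nonnegative and sum to 1. They are positive in degree 1 and in all even degrees. The same then holds for its iterates.

We claim that the functions $\mathcal K(\cdot,x')$ span a dense subspace of $C(X)$. Suppose that a signed measure $\mathfrak m$ annihilates them. Expanding $\iint\mathcal K\,d\mathfrak m\,d\mathfrak m=0$ shows that $\int\|\tilde x\|\,\hat x^{\otimes n}\,d\mathfrak m=0$ for all even $n$. The points $\hat x$ lie in an open hemisphere, so even polynomials separate them. The Stone–Weierstrass theorem gives $\mathfrak m=0$, which proves the claim.

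Let $e_y$ be the $y$-th unit vector. The class supports are disjoint and compact, so $x\mapsto3e_y$ is continuous on $X$. Choose finitely many $x_i\in X$ and $\alpha_i\in\mathbb R^l$ such that $\sum_i\alpha_i\mathcal K(\cdot,x_i)$ approximates this map within $1/2$ in each coordinate. Let $\xi$ equal $\sum_i\alpha_ih_{D-1}^{(0)}(x_i)^\top$ in the block $W_D$ and zero elsewhere. With overwhelming probability, $\|\xi\|\le C_0$ for a constant $C_0$.

Fix a sample and apply Lemma 16 with $\zeta_1=W_1x+b_1$. Put $J_x\theta=J(W_1x+b_1,W_2,\dots,W_D)$. Then $J_x\xi=\sum_i\alpha_i\mathcal K(x,x_i)+o(1)$. So the sample is good, with $F=\log m$, with overwhelming probability. The failure probability is bounded uniformly over the support. By Fubini's theorem and Markov's inequality, $\pi_0\le m^{-(3C_*+2D+2)}$ with probability tending to 1. Lemma 17 completes the proof. ∎

### A.4 The three phases

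**Proof of Theorem 8.** Here $o(1)$ refers to $\min(m,d/m)\to\infty$. Apply Lemma 16 with $\zeta_1=b_1^{(0)}$. With probability tending to 1,
$$\|W_1^{(0)}\|_{\rm op}\le2,\qquad\|J_1W_1^{(0)}\|_{\rm op}\ge0.9,$$
and the restriction of $W_1^{(0)}$ to the embedded data space has norm $o(1)$. The second bound uses the independence of $J_1$ and $W_1^{(0)}$. The third holds because the expected squared norm is $O(m/d)$. In particular, $\|V^{(0)}\|=o(1)$.

Choose a constant $F$ such that $\|\Phi(\vartheta_0)\|\le F-1$ with probability at least $1-\varepsilon/2$. We work on the intersection of these events.

Let $Qx+q_0$ be an affine classifier with margins at least 2. Let $\xi$ equal $J_1^\top Q$ in the block $W_1$, $J_1^\top q_0$ in the block $b_1$, and zero elsewhere. With $J_x$ defined as before, $J_x\xi=J_1J_1^\top(Qx+q_0)$. So $\|\xi\|\le C_0$ and every sample is good. By Lemma 17 the trajectory separates the data, and Theorem 5 gives the statement about $t\to\infty$.

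For the finite times, put $H_k=\sqrt m\,h_k$ for $k<D$ and $H_D=f$. This rescaling does not change $R_k$. On $\mathcal B$ we have $\|W_k\|_{\rm op}\le4\sqrt m$ for $k\ge2$. Hence $f=\Psi_k\circ H_k$ with $\mathrm{Lip}(\Psi_k)\le C$, and for all $x,x'\in\mathbb R^d$,
$$c\,\|f(x)-f(x')\|\le\|H_k(x)-H_k(x')\|\le C\,\|W_1(x-x')\|.\tag{6}$$
Let $p(x)$ be the softmax of $f(x)$. Lemma 10(a), applied to all constant fields, shows that on $\mathcal B$,
$$\dot\theta=\mathbb E\big[J_x^\top(e_y-p(x))\big]+o(1).\tag{7}$$
In particular, $\|\theta^{(t)}-\theta^{(0)}\|\le Ct$. For large $m$, the trajectory therefore stays in $\mathcal B$ on any fixed time interval. For $t\le1$ and bounded $x\in\mathbb R^d$, Lemma 16(b) gives
$$f(x)-f(0)=J_1W_1x+o(1).\tag{8}$$

*Second phase.* For $t\le1$, the vector $p(x)$ is within $O(t)+o(1)$ of a constant vector on the support. Since $\mathbb Ex=0$, equation (7) gives $\dot W_1=J_1^\top\mu+O(t)+o(1)$. By (8),
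$$f(x)-f(0)=t\,\mu x+O(t^2)+o(1)$$
on the support. Lipschitz functions are dense in $L^2$, so there is a Lipschitz $g_0$ with
$$\mathbb E\|z-g_0(\mu x)\|^2\le\mathrm{mmse}(z|\mu x)+\varepsilon/2.$$
At time $t_2$, use the decoder
$$g(H)=g_0\big((\Psi_k(H)-f(0))/t_2\big).$$
Its output differs from $g_0(\mu x)$ by $O(t_2)+o(1)$. Also $L^{(0)}-L^{(t_2)}\le Ct_2$ by (1). Fix $t_2$ small enough for both claims. By (6), the decoder is admissible for every $\Lambda\ge C\,\mathrm{Lip}(g_0)/t_2$. Fix such a $\Lambda$.

*First phase.* For small $t$, equation (8) and $\|J_1W_1^{(0)}\|_{\rm op}\ge0.9$ give $\mathrm{Lip}(f)\ge1/2$. So $\mathrm{Lip}(H_k)\ge c$ by (6). On the support, (6) also gives $\|H_k(x)-H_k(0)\|\le Ct+o(1)$. The output of every admissible decoder is thus within $C\Lambda(t+o(1))$ of a constant. The claim follows for a small enough $t_1<t_2$.

*Third phase.* Fix a large time $T$, and then take $m$ and $d/m$ large. The constants below do not depend on $T$. For $2\le t\le T$, apply (5) on $[0,t]$ with $\lambda=\log(lt)+2F+2$, so that $\eta=1/t$. Integrating, and using that $L$ does not increase, we obtain
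$$\|\theta^{(t)}-\theta^{(0)}\|\le C\log t,\qquad L^{(t)}\le C\,\frac{\log^2t}{t}.$$
By (6), $\mathrm{Lip}(f)\le C\log t$. The first part of Lemma 13 then gives $u_{\min}\ge\frac12\log t$ for $T_0\le t\le T$, where $T_0$ is a constant.

Moving along $\xi$ raises every margin at rate at least $1/2$. Lemma 10(b) therefore gives $\langle\xi,\dot\theta\rangle\ge L/4$ on $[T_0,T]$. By (1), $-\dot L\ge cL^2$ there. Since $L^{(0)}\le C$, it follows that $\int_0^TL\le C\log T$. Lemma 11 now gives
$$\|V^{(T)}\|\le C\sqrt{\log T}.$$
The bound on $u_{\min}$ and (6) give $\mathrm{Lip}(H_k)\ge c\log T$. At time $T$, every admissible decoder thus satisfies
$$\|g(H_k(x))-g(H_k(s))\|\le C\Lambda/\sqrt{\log T}$$
on the support. As in the proof of Theorem 5, the claim follows with $t_3=T$ large enough.

Each time was only required to be sufficiently small or sufficiently large. The same times therefore serve finitely many targets. ∎

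**Proof of Corollary 9.** Given $y$, the appearance is uniform on an interval containing 0. So Assumptions 1 and 2 hold with $\kappa=\nu=1$. The inputs are centered, and the first coordinate separates the classes. The rows of $\mu$ are $\pm\frac\alpha2(1,1)$, so $\mu x$ determines $a+\alpha y$.

For $z=x$, we have $\mathrm{Var}(z)\ge\mathrm{mmse}(z|s)=1/3$. The predictor $(0,\,a+\alpha y)$ has squared error $2\alpha^2$.

For $z=\mathrm{sign}(a)$, we have $\mathrm{Var}(z)=1$ and $\mathbb E[z|s]=\alpha y$, so $\mathrm{mmse}(z|s)=1-\alpha^2$. The predictor $\mathrm{sign}(a+\alpha y)$ is wrong with probability $\alpha/2$, so its squared error is $2\alpha$. Theorem 8 gives the table. ∎
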